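\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}

\title{Vector Linear Secure Aggregation as a One-Time Pad}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In vector linear secure aggregation, $K$ users hold independent uniform inputs over a finite field. A server must recover a linear function of the inputs with no error, while learning nothing further about a second linear function. Let ${\bf F}$ and ${\bf G}$ be the two coefficient matrices, where ${\bf F}$ has no zero column. Yuan and Sun proved that the optimal total key rate is $\rank([{\bf F};{\bf G}])-\rank({\bf F})$. We give a simpler, self-contained proof of both directions, for every finite field and with no linearity assumption in the converse. For achievability, one change of basis turns the problem into a one-time pad. For the converse, correctness forces the messages and the keys to determine the inputs, and the bound then takes one line.
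\end{abstract}

\section{Introduction}
Secure summation \cite{Zhao_Sun} is an information theoretic model of the aggregation step in federated learning \cite{Bonawitz}. Each of $K$ users sends a server one message, formed from its input and its key, and the server should learn the sum of the inputs and nothing else. Yuan and Sun \cite{Yuan_Sun} extended the model so that the server computes ${\bf F}{\bf W}$ and learns nothing more about ${\bf G}{\bf W}$, where ${\bf W}$ stacks the independent uniform inputs and ${\bf F},{\bf G}$ are matrices over a finite field. For ${\bf F}$ with no zero column, they showed that the keys need exactly $r=\rank([{\bf F};{\bf G}])-\rank({\bf F})$ symbols of randomness per input symbol.

The achievability proof in \cite{Yuan_Sun} puts ${\bf F}$ in systematic form, finds an auxiliary matrix, puts that in systematic form as well, precodes the noise along its null space, and verifies security by a chain of entropy evaluations. Hu and Ulukus \cite{Hu_Ulukus}, in their study of individual key rates, give a shorter argument. Having reduced to $\rank({\bf G})=r$, they show by an entropy calculation that any noise precoder ${\bf P}$ with ${\bf F}{\bf P}={\bf 0}$ and $\rank({\bf G}{\bf P})=r$ works, and they obtain such a ${\bf P}$ from a separate rank identity. For the total key converse they refer to \cite{Yuan_Sun}. That converse follows \cite{Zhao_Sun}: one lemma bounds the entropy of each message from below, another bounds the information in the messages about the inputs from above, and a third calculation takes the difference. The combination of \cite{Hu_Ulukus} and \cite{Yuan_Sun} is the simplest earlier proof that we know.

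In this work, we prove the same theorem by viewing all messages together as one ciphertext. For achievability, we extend the rows of ${\bf F}$ to a basis, taking as many rows of ${\bf G}$ as possible, and pad the $r$ coordinates that these rows define. Security can then be read off, so the precoder existence lemma and the entropy calculation are not needed. For the converse, we note that the ciphertext can be decrypted by anyone who holds the keys. One inequality then replaces the two estimates and their subtraction. Neither direction evaluates the entropy of a message.

The ingredients are classical. The one-time pad and the argument that bounds the key of a decryptable cipher are due to Shannon \cite{Shannon}. The principle that correctness forces a party's messages to determine its input, given suitable side information, is familiar in secure computation; see \cite{FKN}, \cite[Lemma 3]{DPP} and \cite[Lemma 1]{Sun_Interactive}. Its special case for users without keys appears in \cite[Appendix B]{Hu_Ulukus}. Our scheme belongs to the same family as those of \cite{Yuan_Sun,Hu_Ulukus} (see Remark \ref{rem:same}). The contribution is the shorter proof, which invokes none of these results.

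\section{Problem Statement}
We use the model of \cite{Yuan_Sun}. Entropy is measured in $q$-ary units, $[K]\triangleq\{1,\dots,K\}$, and a semicolon inside brackets stacks rows. User $k\in[K]$ has an input $W_k\in\mathbb{F}_q^{1\times L}$ and a key $Z_k$ of $L_Z$ symbols from $\mathbb{F}_q$. Write ${\bf W}\triangleq[W_1;\cdots;W_K]$ and $Z\triangleq(Z_k)_{k\in[K]}$. We assume that
\begin{equation}
{\bf W}\text{ is uniform over }\mathbb{F}_q^{K\times L}\text{ and independent of }Z. \label{ind}
\end{equation}
The keys may be correlated in any way. They are determined by a source key $Z_\Sigma$ of $L_{Z_\Sigma}$ symbols, so that
\begin{equation}
H(Z)\le H(Z_\Sigma)\le L_{Z_\Sigma}. \label{source}
\end{equation}

The desired function is $F={\bf F}{\bf W}$ and the protected function is $G={\bf G}{\bf W}$, where ${\bf F}\in\mathbb{F}_q^{M\times K}$ and ${\bf G}\in\mathbb{F}_q^{N\times K}$ have full row rank. As in \cite{Yuan_Sun}, every input takes part in the desired function:
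\begin{equation}
\text{every column of }{\bf F}\text{ is nonzero}. \label{zero}
\end{equation}

User $k$ sends a message $X_k=\phi_k(W_k,Z_k)$ of $L_X$ symbols, where $\phi_k$ is an arbitrary function. With $X\triangleq(X_k)_{k\in[K]}$, a scheme must satisfy
\begin{align}
\text{[Correctness]}\quad & H(F\mid X)=0, \label{corr}\\
\text{[Security]}\quad & I(G;X\mid F)=0. \label{sec}
\end{align}
Its communication rate, individual key rate and total key rate are $R=L_X/L$, $R_Z=L_Z/L$ and $R_{Z_\Sigma}=L_{Z_\Sigma}/L$. The optimal total key rate $R^*_{Z_\Sigma}$ is the infimum of $R_{Z_\Sigma}$ over all $L$ and all such schemes. Equivalently, it is the minimum of $R_{Z_\Sigma}$ over the closure of the achievable rate tuples.

\section{Result}\label{sec:result}
\begin{theorem}[Yuan and Sun \cite{Yuan_Sun}]\label{thm}
For the problem above, over any finite field and for any ${\bf F},{\bf G}$ such that ${\bf F}$ has no zero column,
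\begin{equation}
R^*_{Z_\Sigma}=r\triangleq\rank([{\bf F};{\bf G}])-\rank({\bf F}).
\end{equation}
\end{theorem}

Sections \ref{sec:ach} and \ref{sec:con} prove the two directions, using the following coordinates. Choose $r$ rows of ${\bf G}$, forming a matrix ${\bf A}$, that extend the rows of ${\bf F}$ to a basis of the row space of $[{\bf F};{\bf G}]$. Add further rows ${\bf B}$ to reach a basis of $\mathbb{F}_q^{1\times K}$. (Either ${\bf A}$ or ${\bf B}$ may be empty.) Set
\begin{equation}
{\bf T}\triangleq[{\bf F};{\bf A};{\bf B}],\qquad [F;A;B]\triangleq{\bf T}{\bf W}. \label{basis}
\end{equation}
Since ${\bf T}$ is invertible, $F,A,B$ are independent and uniform. By the choice of ${\bf A}$, the pairs $(F,G)$ and $(F,A)$ determine each other. In particular,
\begin{equation}
H(G\mid F)=H(A\mid F)=rL. \label{hgf}
\end{equation}

\section{Achievability Proof}\label{sec:ach}
We first show the idea on a small instance. The general proof does not depend on it.

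\subsection{Example: $K=4$, $M=1$, $N=2$}
Let $F=W_1+W_2+W_3+W_4$ and $G=[W_1+W_2;\,W_3+W_4]$, so $r=1$. Take $A=W_1+W_2$ and $B=[W_2;W_4]$. With one uniform key symbol $S$, the users send
\[
X_1=W_1+S,\qquad X_2=W_2,\qquad X_3=W_3-S,\qquad X_4=W_4.
\]
Seeing these messages is the same as seeing
\[
X_1+X_2+X_3+X_4=F,\qquad X_1+X_2=A+S,\qquad [X_2;X_4]=B.
\]
So the server gets $F$, while $A$, the part of $G=[A;F-A]$ that is left to protect, is padded by $S$.

\subsection{General Achievability Proof}
Let $L=1$, and let the source key $Z_\Sigma=S$ be uniform over $\mathbb{F}_q^{r\times1}$ and independent of ${\bf W}$. Thus $R_{Z_\Sigma}=r$. Define the keys and messages by
\begin{equation}
[Z_1;\cdots;Z_K]={\bf T}^{-1}[{\bf 0};S;{\bf 0}],\qquad X_k=W_k+Z_k,
\end{equation}
where the three blocks match those of ${\bf T}$. The server's observation is equivalent to
\begin{equation}
{\bf T}[X_1;\cdots;X_K]=[F;\,A+S;\,B]. \label{view}
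\end{equation}
The first block gives correctness. For security, $A+S$ is uniform whatever the value of $(F,A,B)$, so $F$, $A$, $B$ and $A+S$ are mutually independent. Given $F$, the variable $G$ is equivalent to $A$, and $X$ is equivalent to $(A+S,B)$. Hence
\[
I(G;X\mid F)=I(A;\,A+S,B\mid F)=0,
\]
and $R^*_{Z_\Sigma}\le r$. \qed

\begin{remark}\label{rem:same}
The key vector is uniform over the common null space of ${\bf F}$ and ${\bf B}$. With ${\bf B}$ equal to the block $[{\bf 0}\;\,{\bf V}]$ constructed in \cite{Yuan_Sun}, this is the key distribution of that paper. The $r$ middle columns of ${\bf T}^{-1}$ form a precoder of the type required in \cite{Hu_Ulukus}. The simplification comes from reading the messages in the basis ${\bf T}$.
\end{remark}

\section{Converse Proof}\label{sec:con}
Consider any scheme, with any $L$. We need one lemma, which says that the messages can be decrypted with the keys.

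\begin{lemma}\label{lem}
The input matrix ${\bf W}$ is a function of $(X,Z)$.
\end{lemma}

\begin{proof}
Fix a user $k$ and a value $z=(z_1,\dots,z_K)$ of $Z$ that has positive probability. It suffices to show that $\phi_k(\cdot,z_k)$ is one-to-one. Suppose $\phi_k(w,z_k)=\phi_k(w',z_k)$. Consider the two input matrices whose $k$-th rows are $w$ and $w'$ and whose other rows are zero. By (\ref{ind}), each occurs together with $Z=z$ with positive probability. They produce the same messages, so by (\ref{corr}) they have the same value of $F$. That is, ${\bf f}_kw={\bf f}_kw'$, where ${\bf f}_k$ is the $k$-th column of ${\bf F}$. Since ${\bf f}_k\ne{\bf 0}$ by (\ref{zero}), we get $w=w'$.
\end{proof}

\begin{remark}
A one-to-one encoder needs $L_X\ge L$, and the scheme of Section \ref{sec:ach} has $L_X=L$. So the optimal communication rate, $R=1$ \cite{Yuan_Sun}, is also recovered.
\end{remark}

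We can now finish the converse. By Lemma \ref{lem}, $G$ is a function of $(X,Z)$, which gives the first inequality in
\begin{equation}
rL\overset{(\ref{hgf})}{=}H(G\mid F)\overset{(\ref{sec})}{=}H(G\mid F,X)\le H(Z\mid F,X)\le H(Z)\overset{(\ref{source})}{\le}L_{Z_\Sigma}. \label{chain}
\end{equation}
Thus every scheme has $R_{Z_\Sigma}\ge r$, and Theorem \ref{thm} is proved. \qed

\section{Discussion}
The proof shows where each assumption enters. Condition (\ref{zero}) is used only in Lemma \ref{lem}, and the formula can fail without it. For ${\bf F}=[1\;\,0]$ and ${\bf G}=[0\;\,1]$ we have $r=1$, yet no key is needed, since User 1 can send $W_1$ and User 2 a constant.

The converse uses linearity and uniformity only to evaluate $H(G\mid F)$ and to tell two inputs apart. Let $F$ and $G$ be arbitrary functions of inputs that have full support and are independent of the keys. Suppose that any two values of a user's input give different values of $F$ for some choice of the other inputs. Using that choice in place of the zero rows in Lemma \ref{lem}, the same argument gives $L_{Z_\Sigma}\ge H(G\mid F)$. We do not claim that this bound is tight in such generality.

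The optimal individual key rate, asked for in \cite{Yuan_Sun} and studied in \cite{Hu_Ulukus}, is not addressed here. Among related models, secure summation with bounded leakage is treated in \cite{Chou}, where the total randomness converse also goes through the entropy of the messages. Securing a linear code by an invertible change of basis is a standard device in secure network coding \cite{Cai_Yeung} and secure network function computation \cite{Guang}, and the latter has recently been extended to vector linear target and security functions \cite{Xu,Zhou_Fu}.

\end{document}
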